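# The Minimax Risk of Estimating the Proportion of Nonzero Normal Means for Every Loading Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the number of nonzero normal means can be estimated under a given, known covariance matrix. The noise consists of $k$ principal factors with arbitrary loadings and a minor vector with arbitrary variances. At most $s$ means are nonzero, and the confidence level is $1-e^{-L}$, where $L\ge\max\{2,k\ln(ek)\}$ and $L/s$ is small. When the minor vector has a well-conditioned correlation matrix, the minimax risk equals an explicit index of the loadings and variances, up to an additive $\varepsilon$ and a rescaling of the signal strength. The rescaling depends only on $\varepsilon$ and the conditioning. The formula extends to polynomially weak dependence in the minor vector when the means are not too sparse and the assumed minimal signal is at most of the order of the smallest minor standard deviation. For a fixed number of factors with randomly drawn loadings, it gives the exact limiting risk in the dense, weak-signal regime. It also shows that, under dependence, weak nonzero means can make much stronger ones impossible to count.

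## 1 Introduction

Large-scale multiple testing in genomics and imaging involves many strongly correlated test statistics. Procedures that control the false discovery rate gain power from an estimate of the proportion $\pi$ of false null hypotheses. The estimate should be conservative, that is, no larger than $\pi$, and as close to $\pi$ as possible. For normal test statistics, the closest earlier work falls into three groups.

1. *Independent statistics.* Jin (2008) estimated $\pi$ by the Fourier transform method. Carpentier and Verzelen (2019) found, for equal variances, the optimal signal strengths at every sparsity level.

2. *Sufficient conditions under dependence.* Chen and Doerge (2012) remove the principal factors of Fan et al. (2012) by penalized regression before applying the Fourier method. They ask whether $\pi$ can be estimated without consistently estimating the factors. Chen (2014), Jeng (2023) and Bai and Jeng (2025) give guarantees for particular estimators.

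3. *Minimax theory for related problems.* Kotekal and Gao (2023, 2024) estimate sparse means under equicorrelation, and the location of the null distribution. Chhor et al. (2022) treat sparse detection with unequal variances. Han and Zhang (2026) estimate a prior at a rate governed by the largest eigenvalue of the correlation matrix.

These results do not determine the attainable accuracy for a given loading matrix. That is our aim. Let $\mathbf Z\sim N_m(\boldsymbol\mu,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ known, and put
$$N(\boldsymbol\mu)=|\{i:\mu_i\ne0\}|=m\pi,\qquad N_\beta(\boldsymbol\mu)=|\{i:|\mu_i|\ge\beta\}| .$$
Fix an integer $1\le s\le m$, a number $L\ge2$, and levels $0\le\alpha\le\beta$ with $\beta>0$. Let
$$\Theta(\alpha)=\{\boldsymbol\mu: N(\boldsymbol\mu)\le s,\ |\mu_i|\ge\alpha\text{ whenever }\mu_i\neq0\}.$$
The *minimax risk* $\mathcal R_{\boldsymbol\Sigma}(\alpha,\beta)$ is the infimum of the $c\ge0$ for which some, possibly randomized, estimator $\hat N$ satisfies
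$$\Pr\nolimits_{\boldsymbol\mu}\{N_\beta(\boldsymbol\mu)-cs\le\hat N\le N(\boldsymbol\mu)\}\ge1-e^{-L}\quad\text{for all }\boldsymbol\mu\in\Theta(\alpha).\tag{1}$$
For $\alpha=\beta$, this is estimation of $\pi$ under a minimal signal strength, with the error measured relative to the sparsity bound. For $\alpha=0$, the estimator must count the means of size at least $\beta$ although arbitrarily weak ones may be present.

The argument has three parts. We first construct Fourier kernels that compare two candidate values of the factors, at a frequency chosen separately for each coordinate. We then estimate $N$ by the sparsest explanation of the data that passes all comparisons. Lastly, we show that every ambiguity left by this estimator can be realized by two priors that no test separates. Minimizing a functional over a confidence set goes back to Donoho (1988), and our priors use the moment matching of Lepski et al. (1999).

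## 2 Principal Factors and a Confusion Index

We write
$$\mathbf Z=\boldsymbol\mu+\mathbf G\mathbf w+\mathbf D\boldsymbol\xi,\qquad\boldsymbol\Sigma=\mathbf G\mathbf G'+\mathbf D\boldsymbol\Omega\mathbf D.\tag{2}$$
Here $\mathbf G$ is $m\times k$ with rows $\mathbf g_i'$ and $k\geq1$, $\mathbf D=\mathrm{diag}(\sigma_i)$ with $\sigma_i>0$, and $\boldsymbol\Omega$ is a correlation matrix. The factors $\mathbf w\sim N_k(\mathbf 0,\mathbf I)$ are independent of $\boldsymbol\xi\sim N_m(\mathbf 0,\boldsymbol\Omega)$. Every positive definite $\boldsymbol\Sigma$ has such decompositions.

For $\tau\in(0,1)$ define
$$T(x)=\sqrt{\ln(e+|x|/\tau)},\qquad\psi(x,y)=\min\{x^2/\tau,\ |x|\,T(x)e^{yT(x)}\},$$
$$p(x,y)=\min\{1,\psi(x,y)\},\qquad q(r)=\min\{1,\ \tau e^{r^{-2}-r^2}\}.$$
For $\mathbf h\in\mathbb R^m$ let $x_i=h_i/\sigma_i$, $y_i=\alpha/\sigma_i$, $r_i=\beta/\sigma_i$, $p_i=p(x_i,y_i)$ and $q_i=q(r_i)$. Set
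$$U(\mathbf h)=\sum_{i=1}^m\max\{1_{\{|h_i|\ge\beta\}},q_i\},\qquad P_t(\mathbf h)=\sum_{i:\,|h_i|<t}p_i .$$
The *confusion index* is
$$I_\tau(\alpha,\beta)=\frac1s\sup_{\mathbf h=\mathbf G\mathbf v,\ \|\mathbf v\|^2\le L}\min\big\{U(\mathbf h),\ s-P_\beta(\mathbf h),\ 2s-P_\alpha(\mathbf h)-P_\infty(\mathbf h)\big\}.\tag{3}$$
It lies in $[0,1]$. With $\tau=L/s$, its ingredients have the following meaning.

1. $q_i$ is the probability with which a mean of size $\beta$ can be hidden at coordinate $i$.
2. $p_i$ is the probability with which coordinate $i$ must carry a nonzero mean in order to absorb a change $h_i$ in the factor term. For one factor with equal loadings, equal variances and $\alpha=0$, the factor $T(x)$ is the logarithmic gain found by Kotekal and Gao (2024).
3. $U$ counts the large means that one explanation of the data can have and another can lack. The other two terms in (3) express that both explanations are $s$-sparse.

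## 3 Kernels for Comparing Two Explanations

Fix a small $\delta>0$ and a large $K$, and let $n_0=\lceil3\ln(1/\delta)\rceil$. Throughout, $\xi$ is standard normal and $\mathrm{sinc}\,u=\sin(u)/u$. For $\lambda\ge1$ and an integer $n\ge n_0$, let $V$ be the sum of $2n$ independent uniform variables on $[-\lambda/\sqrt n,\lambda/\sqrt n]$. Define
$$b(u)=\sqrt2\,e^{-u^2/2}E[e^{V^2}\cos(2Vu)],\qquad B(\theta)=e^{-\theta^2/4}\,\mathrm{sinc}^{2n}(\lambda\theta/\sqrt n).\tag{4}$$
A Gaussian integral gives $E\,b(\theta+\xi)=B(\theta)$. This is a localized version of the pair of functions used by Jin (2008).

**The shift kernel.** Fix $y\ge0$. For $x\ne0$, let $\bar x$ be the largest of $1,\frac12,\frac14,\dots$ that does not exceed $|x|$. Put
$$\bar T=T(2\bar x),\qquad n_*=n_0+\lceil12y\bar T\rceil,\qquad\lambda_*=\bar T/(8\sqrt{n_*}).$$
Use (4) with $(\lambda,n)=(\lambda_*,n_*)$ if $\lambda_*\ge1$, and with $(\lambda,n)=(1,n_0)$ otherwise. Set $f(0,u)=0$ and
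$$f(x,u)=\begin{cases}p(x,y)\,b(u-Kx)&\text{if }K\bar x\lambda\ge\sqrt{n_0},\\[4pt]\dfrac{(3+n_0)\,p(x,y)}{(K\bar x\lambda)^2}\,\{b(u-Kx)-b(u)\}&\text{otherwise.}\end{cases}\tag{5}$$

**The counting kernel.** Fix $r>0$. If $r<K^{-3/2}$, let $\tilde b$ be the function $b$ with $n=n_0$ and $\lambda=\max\{1,2\sqrt{n_0}/(K^2r)\}$. Otherwise let $\tilde b(u)=\chi(|u|-K^2r/4)$, where $\chi$ is a fixed smooth nonincreasing function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set
$$\tilde f(x,u)=1_{\{|x|<r,\ q(r)<1\}}\,\tilde b(u-Kx/2).$$

We write $f_i$ and $\tilde f_i$ for these kernels at $y=y_i$ and $r=r_i$.

## 4 The Sparsest Compatible Explanation

We use four families $(\phi_i)_{i\le m}$: the family $\phi_i=\tilde f_i$, and the families $\phi_i(x,u)=1_{\{\sigma_i|x|<t\}}f_i(x,u)$ for $t\in\{\alpha,\beta,\infty\}$. Let $\Phi_i(x,\theta)=E\phi_i(x,\theta+\xi)$.

Consider a pair $(\tilde{\boldsymbol\mu},\tilde{\mathbf w})$ with $\tilde{\boldsymbol\mu}\in\Theta(K^2\alpha)$ and $\|\tilde{\mathbf w}\|\le3\sqrt L$. We call it *compatible* if
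$$\Big|\sum_{i=1}^m\Big\{\phi_i\Big(x_i,\frac{Z_i-\mathbf g_i'\tilde{\mathbf w}}{\sigma_i}+jKx_i\Big)-\Phi_i\Big(x_i,\frac{\tilde\mu_i}{\sigma_i}+jKx_i\Big)\Big\}\Big|\le\delta\{s+P_\infty(\mathbf h)\}\tag{6}$$
for all four families, both $j\in\{0,1\}$, and all $\mathbf h=\mathbf G\mathbf v$ with $\|\mathbf v\|^2\le L$. The estimator is
$$\hat N=\min\{N(\tilde{\boldsymbol\mu}):(\tilde{\boldsymbol\mu},\tilde{\mathbf w})\text{ is compatible}\},\tag{7}$$
with $\hat N=0$ if no pair is compatible or if $\sum_iq_i>s$.

**Theorem 1** *For every $\varepsilon\in(0,1)$ there are $\delta$, $K$ and $\tau_0>0$, depending only on $\varepsilon$, with the following property. Assume (2) with $\boldsymbol\Omega\preceq\Lambda\mathbf I$. Let $L\ge\max\{2,k\ln(ek)\}$ and $\tau=\Lambda L/s\le\tau_0$. Then*
$$\mathcal R_{\boldsymbol\Sigma}(K^2\alpha,K^2\beta)\le I_\tau(\alpha,\beta)+\varepsilon,$$
*and the estimator (7) attains this bound.*

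No condition is imposed on $\mathbf G$ or $\mathbf D$. In particular, the factors need not be identifiable.

## 5 The Minimax Risk

The same index bounds the risk from below, for any number of factors.

**Theorem 2** *For every $\varepsilon\in(0,1)$ there are $K$ and $\tau_0>0$, depending only on $\varepsilon$, with the following property. If $\boldsymbol\Sigma\succeq\mathbf G\mathbf G'+\mathbf D^2$, $L\ge2$ and $\tau=L/s\le\tau_0$, then*
$$\mathcal R_{\boldsymbol\Sigma}(\alpha/K,\beta/K)\ge I_\tau(\alpha,\beta)-\varepsilon.$$

The two bounds lead to our main result.

**Theorem 3** *Let $\varepsilon,\gamma\in(0,1)$ and $\kappa\ge1$. Assume (2) with $\boldsymbol\Omega\succeq\kappa^{-1}\mathbf I$, and let $L\ge\max\{2,k\ln(ek)\}$. There are constants $K$ and $K_0$ such that*
$$\mathcal R_{\boldsymbol\Sigma}(K\alpha,K\beta)-\varepsilon\ \le\ I_{L/s}(\alpha,\beta)\ \le\ \mathcal R_{\boldsymbol\Sigma}(\alpha/K,\beta/K)+\varepsilon$$
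*in each of the following cases:*

1. *$\boldsymbol\Omega\preceq\kappa\mathbf I$ and $s\ge K_0L$. Here $K$ and $K_0$ depend only on $\varepsilon$ and $\kappa$.*
2. *$\zeta:=s^2/(mL)\ge K_0$, $\boldsymbol\Omega\preceq\zeta^{1-\gamma}\mathbf I$ and $\alpha\le\kappa\min_i\sigma_i$. Here $K$ and $K_0$ depend only on $\varepsilon$, $\kappa$ and $\gamma$.*

The constants do not depend on $m,k,s,L,\alpha,\beta$, the loadings or the variances. For fixed $k$ and $L$, case 1 covers every sparsity level from a large constant to $m$.

Case 2 accommodates principal factor approximation. Let $\boldsymbol\Sigma$ be a correlation matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge c>0$. Take as columns of $\mathbf G$ the first $k$ unit eigenvectors multiplied by $(\lambda_j-\lambda_{k+1})^{1/2}$. Then $c\le\sigma_i^2\le1$ and $c\mathbf I\preceq\boldsymbol\Omega\preceq c^{-1}\lambda_{k+1}\mathbf I$. Condition (5) of Chen and Doerge (2012) gives $\lambda_{k+1}=O(m^{1-d})$ for some $d>0$. So case 2 applies for large $m$ when $k$ and $L$ are fixed, $\alpha$ is bounded, and $s/m\ge m^{-d'}$ with $d'<d/2$.

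## 6 Consequences

When $\mathbf G=\mathbf 0$ and $\sigma_i=1$, the index is $\min\{1,mLs^{-2}e^{\beta^{-2}-\beta^2}\}$. The critical $\beta$ is then of order $\{\ln(s^2/mL)\}^{-1/2}$ for $s^2\gg mL$, and of order $\{\ln(mL/s^2)\}^{1/2}$ for $s^2\ll mL$. For fixed $L$ these are the rates of Carpentier and Verzelen (2019). With factors present, we obtain an exact limit.

**Corollary 1** *Fix $k$, $L\ge\max\{2,k\ln(ek)\}$, $\rho\in(0,1]$ and $c,\gamma\in(0,1)$. Let $\mathbf g_1,\mathbf g_2,\dots$ be drawn independently from any law $Q$ on $\mathbb R^k$. Assume (2) with $c\le\sigma_i\le1$ and $c\mathbf I\preceq\boldsymbol\Omega\preceq m^{1-\gamma}\mathbf I$. Let $s=\lfloor\rho m\rfloor$, $0\le\alpha_m\le\beta_m\to0$ and $\beta_m\sqrt{\ln m}\to\infty$. Then, for almost every sequence of loadings,*
$$\rho\,\mathcal R_{\boldsymbol\Sigma}(\alpha_m,\beta_m)\to\sup_{\mathbf v\in\mathbb R^k}\min\{a(\mathbf v),\,2\rho-a(\mathbf v)\},\qquad a(\mathbf v)=Q\{\mathbf g:\mathbf g'\mathbf v\ne0\}.$$

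In this setting, therefore, $\pi$ has a uniformly consistent estimator on $\Theta(\beta_m)$ if and only if no $\mathbf v$ has $0<a(\mathbf v)<2\rho$.

For a fixed equicorrelation in $(0,1)$, the limit is $(2\rho-1)_+$. At $\rho=1/2$ the factor cannot be consistently estimated: for even $m$, the vector equal to $1$ on the first half and the vector equal to $-1$ on the second half differ by a fixed multiple of the loading vector. Nevertheless $\pi$ is consistently estimated, as Chen and Doerge (2012) asked.

Without factors, the index does not depend on $\alpha$. One factor is enough to change this.

**Corollary 2** *Let $m$ be a multiple of $8$, $s=m/4$, $k=1$ and $\boldsymbol\Omega=\mathbf I$, and fix $L\ge2$. Let $g_i=2^{-1/2}$ for $i\le m/8$ and $g_i=(2\ln m)^{-1/2}$ otherwise, and let $\sigma_i^2=1-g_i^2$. Put $\beta_m^*=\ln\ln m/\sqrt{\ln m}$.*

1. *$\mathcal R_{\boldsymbol\Sigma}(\beta_m,\beta_m)\to0$ if $\beta_m/\beta_m^*\to\infty$, and its lower limit is at least $1/2$ if $\beta_m/\beta_m^*\to0$.*
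2. *$\mathcal R_{\boldsymbol\Sigma}(0,\beta_m)\to0$ if $\beta_m\to\infty$, and its lower limit is at least $1/2$ if $\beta_m\to0$.*

Thus weak means, which need not be counted, raise the critical signal strength from $\beta^*_m$ to a constant.

## 7 Conclusion and Discussion

Under the conditions of Theorem 3, the minimax risk for each individual covariance matrix is described by the $k$-dimensional optimization (3). The loadings enter through the changes in the factor term that are large on many coordinates and that sparse means can absorb.

The estimator uses $s$, $\alpha$ and $\beta$, and we do not claim that it can be computed efficiently. We have also not determined the risk when $k\to\infty$ at a fixed confidence level, and formula (3) can fail there.

To see this, take $k\asymp\ln m$ equal blocks with within-block correlation $1/2$, and let $s=m/4$, $L=2$ and $\alpha=\beta=(\ln m)^{-1/4}$. Then $U/m\le(\beta^2k)^{-1}+o(1)$, so the index tends to $0$, and it still does after any fixed rescaling of $\alpha$ and $\beta$. But for means that are constant on blocks, the data are a randomization of $k$ independent observations of variance $1/2$. Theorem 2 applied to those observations shows that the risk tends to $1$. Some condition linking $L$ to $k$ is therefore necessary.

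## A Technical Proofs

### A.1 Conventions and Standard Tools

The letter $C$ denotes absolute constants, and $C_\delta$ denotes constants depending only on $\delta\le1/32$. We choose $\delta$ first, then a small $\eta>0$, then $K$ large, and finally $\tau_0$ small. For a function on an interval $J$, let $\|\cdot\|_J$ be its supremum norm plus its total variation. This norm is submultiplicative.

The sums in (6) are continuous in $\mathbf v$ on each of countably many cells, so suprema reduce to countable sets. The estimator (7) is universally measurable, because it is defined through projections of Borel sets.

Besides Dudley's entropy bound and Gaussian concentration, we use the following facts.

- **(F1)** (Pisier, 1986, Theorem 2.2.) Let $\boldsymbol\xi,\boldsymbol\xi^*$ be independent copies of a centered Gaussian vector. For $H$ smooth, Lipschitz and vector valued, and $\Psi$ convex, $E\Psi(H(\boldsymbol\xi)-EH(\boldsymbol\xi))\le E\Psi(\frac\pi2\nabla H(\boldsymbol\xi)\boldsymbol\xi^*)$.
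- **(F2)** (van der Vaart and Wellner, 1996, Theorem 2.6.7.) A VC-subgraph class of dimension $d\geq1$, whose envelope has $L^2$ norm $M$, is covered by $(C/u)^{Cd}$ balls of radius $uM$, for $0<u\le1$.
- **(F3)** (Bernstein's lemma.) A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(|\omega|+|\omega^2-1|^{1/2})^n$ at $\omega\in\mathbb C$. This is at most $e^{n\sqrt{2c}}$ if $|\omega+1|\le c$.
- **(F4)** (Tsybakov, 2009, Theorem 2.2.) The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is the Kullback–Leibler divergence between the hypotheses.

We also record that
$$\psi(x,y)<x^2/\tau\ \Longrightarrow\ y\le T(x),\qquad\quad p(kx,y)\le k^2p(x,y).\tag{8}$$
The implication follows from $T\ge1$ and $|x|/\tau\le e^{T^2}$. The inequality is clear if $\psi(x,y)=x^2/\tau$. Otherwise, $y\le T(x)$ and $T(kx)^2\le T(x)^2+\ln k$, so replacing $x$ by $kx$ multiplies each of $T$ and $e^{yT}$ by at most $\sqrt k$.

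### A.2 Properties of the Kernels

**Lemma 1** *The functions in (4) satisfy*
$$(1-\lambda^2\theta^2)_+\le B(\theta)\le e^{-\theta^2/4-\min\{\lambda^2\theta^2,n\}/3},\qquad|B'|\le2\lambda\sqrt B,$$
*and $\|b'\|_\infty+\|b''\|_\infty+\|b''\|_1\le Ce^{8n\lambda^2}$. In particular, $B(\theta)\le\delta$ when $\lambda|\theta|\ge\sqrt{n_0}$.*

*Proof.* We have $B=S^2$, where $S$ is the characteristic function of a symmetric law with variance $1/4+\lambda^2/3\le\lambda^2$. This gives the lower bound and the bound on $B'$. The upper bound follows from $|\mathrm{sinc}\,u|\le e^{-\min\{u^2,1\}/6}$. For the bounds on $b$, differentiate (4) and use $V^2\le4n\lambda^2$. ∎

**Lemma 2** *Let $F(x,\theta)=Ef(x,\theta+\xi)$ and $p=p(x,y)$. Suppose that each of $\theta,\theta^*$ is zero or at least $K^2y$ in modulus. Then*
$$F(x,\theta^*+Kx)-F(x,\theta)\ge p1_{\{\theta^*=0\}}-1_{\{0<|\theta|\le2K|x|\}}-\delta\big(p+1_{\{\theta\ne0\}}+1_{\{\theta^*\ne0\}}\big).\tag{9}$$
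*Moreover, for all $u\in\mathbb R$, $X\ge0$ and $j\in\{0,1\}$,*
$$\|x\mapsto(\partial_uf)(x,u+jKx)\|_{[-X,X]}\le\eta\sqrt{p(X,y)/\tau}.\tag{10}$$

*Proof.* Inequality (9) is trivial for $x=0$. In the first case of (5), $F(x,\theta^*+Kx)=pB(\theta^*)\ge p1_{\{\theta^*=0\}}$. Also $F(x,\theta)=pB(\theta-Kx)$ is at most $1$, and it is at most $\delta p$ if $\theta=0$ or $|\theta|>2K|x|$. This gives (9).

In the second case, $\bar x<1$ because $K\ge\sqrt{n_0}$. Hence $|x|<2\bar x$ and $T(x)\le\bar T$. Lemma 1 and $1-e^{-c}\ge c/(1+c)$ give $1-B(Kx)\ge(K\bar x\lambda)^2/(3+n_0)$. Therefore $F(x,Kx)\ge p$ and $F(x,0)\le0$.

It remains to show that $|F(x,\theta)|$ and $|F(x,\theta+Kx)|$ are at most $\delta$ when $|\theta|\ge K^2y$. Let $B_*$ be the maximum of $B$ on $[\theta-K|x|,\theta+K|x|]$. Since $\bar T/\lambda\le8\sqrt{n_*}\le C_\delta e^{y\bar T}$, the mean value theorem bounds both quantities by
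$$\frac{C_\delta\,p\sqrt{B_*}}{K\bar x\lambda}\le\frac{C_\delta}{K}e^{2y\bar T}\sqrt{B_*}.\tag{11}$$
This suffices if $y\bar T\le1$.

If $y\bar T>1$, then $n_*\le C_\delta y\bar T$, so $\lambda y\ge\sqrt{y\bar T}/C_\delta$. Hence $K|x|\le2\sqrt{n_0}/\lambda\le C_\delta y$, and the interval defining $B_*$ is at distance at least $K^2y/2$ from $0$. There are two possibilities.

- If $\lambda_*\ge1$, then $(\lambda K^2y/2)^2\ge n_*$, so $B_*\le e^{-n_*/3}\le e^{-4y\bar T}$.
- If $\lambda_*<1$, then $\bar T^2<64n_*$ gives $\bar T\le C_\delta y$, so $B_*\le e^{-K^4y^2/16}\le e^{-4y\bar T}$.

In both cases (11) is at most $C_\delta/K\le\delta$, which proves (9).

For (10), split $[-X,X]\setminus\{0\}$ into pieces on which $\bar x$ and the sign of $x$ are constant. On each piece, $b$ and the case in (5) are fixed and $p$ is monotone. Let $\bar p$ be the supremum of $p$ on the piece, and let $p_*=p(X,y)$. By Lemma 1, the norm on the piece is at most
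$$C_\delta\,\bar p\,e^{8n\lambda^2}\max\{1,(K\bar x)^{-1}\}.$$
Here, in the second case of (5), we used that the difference of the two values of $b'$ has norm at most $CK\bar x\|b''\|_\infty$. The norm on $[-X,X]$ is at most three times the sum of these bounds. We sum over three groups of pieces.

- *$K\bar x\le1$ and $\lambda_*<1$.* Here $e^{8n\lambda^2}\le C_\delta$ and $\bar p/\bar x\le\min\{4\bar x/\tau,p_*/\bar x\}$. The sum over dyadic $\bar x$ is at most $C_\delta K^{-1}\sqrt{p_*/\tau}$.
- *$K\bar x\le1$ and $\lambda_*\ge1$.* Here $8n\lambda^2=\bar T^2/8$ and $\bar T^2\ge64n_*$. It follows that $\bar Te^{y\bar T}\le e^{\bar T^2/4}$, $\bar x\ge\tau$ and $e^{\bar T^2}\le4\bar x/\tau$. Since $\bar p\le(2p_*\bar xe^{\bar T^2/4})^{1/2}$, each term is at most $C_\delta K^{-1}\sqrt{p_*/\tau}\,(\tau/\bar x)^{1/4}$. These bounds form a geometric series.
- *$K\bar x>1$.* There are at most $2+2\log_2K$ such pieces. Each contributes at most $C_\delta p_*\tau^{-1/8}\le C_\delta\tau^{3/8}\sqrt{p_*/\tau}$.

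Taking $K$ large and then $\tau_0$ small proves (10). ∎

**Lemma 3** *Suppose $q(r)<1$. The function $\tilde B(\theta)=E\tilde b(\theta+\xi)$ is even, with values in $[0,1]$. It is at least $1-\delta$ for $|\theta|\le Kr/2$, and at most $\delta$ for $|\theta|\ge K^2r/2$.*

*Let $W(u)=\|x\mapsto(\partial_u\tilde f)(x,u+jKx)\|_{\mathbb R}$ for $j\in\{0,1\}$. If $r<K^{-3/2}$, then $W(u)^2\le\eta^2q(r)/\tau$. Otherwise,*
$$W(u)\le C\min\{1,(|u|-K^2r/8)_+\},\qquad E(|\xi|-K^2r/8)_+^2\le\eta^2q(r)/\tau .$$

*Proof.* Note that $q(r)/\tau=e^{r^{-2}-r^2}$.

Let $r<K^{-3/2}$. Then $\lambda Kr/2\le\max\{K^{-1/2},\sqrt{n_0}/K\}$ and $\lambda K^2r/2\ge\sqrt{n_0}$, so Lemma 1 gives the claims on $\tilde B$. It also gives $W^2\le Ce^{16n_0\lambda^2}\le C_\delta e^{r^{-2}/2}$, which suffices because $r^{-2}>K^3$.

Otherwise $t=K^2r/4\ge\sqrt K/4$, and the claims on $\tilde B$ are normal tail bounds. We have $W\le C$, and $W(u)=0$ unless $|u|\ge t-Kr/2\ge t/2+1$. Finally,
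$$E(|\xi|-t/2)_+^2\le e^{-K^4r^2/128}\le\eta^2e^{-r^2}.\qquad∎$$

### A.3 Compatibility of the True Pair

**Lemma 4** *Let $\boldsymbol\xi\sim N(\mathbf 0,\boldsymbol\Omega)$ with $\boldsymbol\Omega\preceq\Lambda\mathbf I$, and let $\varphi_i(t,u)$ be smooth and Lipschitz in $u$. Let $\mathcal V\subset\mathbb R^k$, and let $J_i$ be an interval containing $\{\mathbf g_i'\mathbf v:\mathbf v\in\mathcal V\}$. Suppose that a random variable $M=M(\boldsymbol\xi)$ and a number $A\ge1$ satisfy*
$$\sup_{\mathbf v\in\mathcal V}\sum_i\partial_u\varphi_i(\mathbf g_i'\mathbf v,\xi_i)^2\le M^2,\qquad\sum_i\|\partial_u\varphi_i(\cdot,\xi_i)\|_{J_i}^2\le A^2M^2.$$
*Then, for $\ell\ge1$,*
$$\Big\|\sup_{\mathbf v\in\mathcal V}\Big|\sum_i\{\varphi_i(\mathbf g_i'\mathbf v,\xi_i)-E\varphi_i(\mathbf g_i'\mathbf v,\xi_i)\}\Big|\Big\|_{L^\ell}\le C\sqrt{\Lambda\{k\ln(eA)+\ell\}}\,\|M\|_{L^\ell}.$$

*Proof.* We may take $\mathcal V$ finite. By (F1), it suffices to bound $\sup_{\mathbf v}|\sum_i\xi_i^*\partial_u\varphi_i(\mathbf g_i'\mathbf v,\xi_i)|$. By Jensen's inequality we may replace $\boldsymbol\xi^*$ by an independent $N(\mathbf 0,\Lambda\mathbf I)$ vector.

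Condition on $\boldsymbol\xi$. Each $\partial_u\varphi_i(\cdot,\xi_i)$ is a difference of two nondecreasing functions, both bounded by its norm on $J_i$. For nondecreasing functions $a_i$, a condition $a_i(\mathbf g_i'\mathbf v)>c$ restricts $\mathbf v$ to a half-space or is trivial. Counting the cells of a hyperplane arrangement shows that the class $\{i\mapsto a_i(\mathbf g_i'\mathbf v)\}$ has VC-subgraph dimension at most $Ck$.

By (F2), the coefficient vectors are therefore covered by $(CA/u)^{Ck}$ Euclidean balls of radius $uM$, and they have length at most $M$. Dudley's bound and Gaussian concentration bound the conditional $L^\ell$ norm by $CM\sqrt{\Lambda\{k\ln(eA)+\ell\}}$. Now integrate over $\boldsymbol\xi$. ∎

**Lemma 5** *Under the assumptions of Theorem 1, suppose that $\sum_iq_i\le s$ and $\boldsymbol\mu\in\Theta(K^2\alpha)$. Then $(\boldsymbol\mu,\mathbf w)$ is compatible with probability at least $1-e^{-L}$.*

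*Proof.* Since $k\le L$, we have $\|\mathbf w\|\le3\sqrt L$ except with probability $e^{-L-1}$. At the true pair, the sums in (6) are centered and have the form treated in Lemma 4.

*Shift kernels.* For $l=0,1,\dots$, let
$$\mathcal V_l=\{\mathbf v:\|\mathbf v\|^2\le L,\ P_\infty(\mathbf G\mathbf v)\le2^ls\}.$$
This is a compact neighborhood of $\mathbf 0$. Choose $\mathbf v_1,\dots,\mathbf v_k\in\mathcal V_l$ with maximal absolute determinant. By Cramer's rule, each $\mathbf v\in\mathcal V_l$ is a combination of them with coefficients in $[-1,1]$. Thus
$$|\mathbf g_i'\mathbf v|/\sigma_i\le X_i:=k\max_a|\mathbf g_i'\mathbf v_a|/\sigma_i,$$
and (8) gives $\sum_ip(X_i,y_i)\le k^32^ls$.

By (10), Lemma 4 applies with $M=C\eta\sqrt{2^ls/\tau}$ and $A=k^{3/2}$. Take $\ell=L+l+4$ and recall that $\Lambda L=\tau s$. By Markov's inequality, the supremum over $\mathcal V_l$ is at most $C\eta2^ls$ except with probability $e^{-\ell}$. The least $l$ with $\mathbf v\in\mathcal V_l$ has $2^ls\le2\{s+P_\infty(\mathbf G\mathbf v)\}$. So (6) holds if $\eta$ is a small multiple of $\delta$.

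*Counting kernel.* Let $Y^2=\sum(|\xi_i|-K^2r_i/8)_+^2$, where the sum is over the $i$ with $r_i\ge K^{-3/2}$ and $q_i<1$. By Lemma 3, Lemma 4 applies with $A=1$ and
$$M=\eta\sqrt{s/\tau}+C\sqrt s+CY.$$
The term $C\sqrt s$ accounts for the nonzero means. The variable $Y$ is $1$-Lipschitz in $\boldsymbol\xi$ and $EY\le\eta\sqrt{s/\tau}$. Hence $\|Y\|_{L^\ell}\le\eta\sqrt{s/\tau}+C\sqrt{\Lambda\ell}$. With $\ell=L+4$, the supremum is at most $Cs(\eta+\sqrt\tau)\le\delta s$ except with probability $e^{-L-4}$.

The total failure probability is at most $e^{-L}\{e^{-1}+6e^{-4}/(1-e^{-1})+2e^{-4}\}<e^{-L}$. ∎

### A.4 Proof of the Upper Bound (Theorem 1)

If $\sum_iq_i>s$, then $\mathbf v=\mathbf 0$ shows that $I_\tau=1$, and $\hat N=0$ attains the bound. Otherwise take $\delta=\varepsilon/32$ and work on the event of Lemma 5, on which $\hat N\le N(\boldsymbol\mu)$.

Let $(\boldsymbol\mu^*,\mathbf w^*)$ be any compatible pair. We must bound
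$$\mathrm{gap}=N_{K^2\beta}(\boldsymbol\mu)-N(\boldsymbol\mu^*).$$
Put $\mathbf v=(\mathbf w^*-\mathbf w)/K$, so that $\|\mathbf v\|^2\le L$. Let $\mathbf h=\mathbf G\mathbf v$, $\theta_i=\mu_i/\sigma_i$ and $\theta_i^*=\mu_i^*/\sigma_i$. Apply (6) to $(\boldsymbol\mu,\mathbf w)$ with $j=0$ and to $(\boldsymbol\mu^*,\mathbf w^*)$ with $j=1$. The terms involving the data coincide, so
$$\Big|\sum_i\{\Phi_i(x_i,\theta_i^*+Kx_i)-\Phi_i(x_i,\theta_i)\}\Big|\le2\delta(s+P_\infty).\tag{12}$$
By (9), for $t\in\{\alpha,\beta,\infty\}$,
$$P_t\le|\{i:|h_i|<t,\ \mu_i^*\ne0\}|+|\{i:|h_i|<t,\ 0<|\mu_i|\le2K|h_i|\}|+4\delta(s+P_\infty).\tag{13}$$
The same inequality holds with $\boldsymbol\mu$ and $\boldsymbol\mu^*$ exchanged. Taking $t=\infty$ gives $P_\infty\le3s$, so the last term of (13) is at most $16\delta s$. We now compare the gap with each term of (3).

*Second term.* With $t=\beta$, (13) gives $P_\beta\le N(\boldsymbol\mu^*)+N(\boldsymbol\mu)-N_{K^2\beta}(\boldsymbol\mu)+16\delta s$. Hence $\mathrm{gap}\le s-P_\beta+16\delta s$.

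*Third term.* Nonzero entries of both mean vectors are at least $K^2\alpha$ in modulus. So the second set in (13) contains no $i$ with $|h_i|<\alpha$. Using $t=\infty$, and the exchanged inequality with $t=\alpha$, we obtain
$$P_\infty\le N(\boldsymbol\mu^*)+|\{i:|h_i|\ge\alpha,\ \mu_i\ne0\}|+16\delta s,$$
$$P_\alpha\le|\{i:|h_i|<\alpha,\ \mu_i\ne0\}|+16\delta s.$$
Adding these gives $\mathrm{gap}\le N(\boldsymbol\mu)-N(\boldsymbol\mu^*)\le2s-P_\alpha-P_\infty+32\delta s$.

*First term.* Let $\mathcal J=\{i:|h_i|<\beta,\ q_i<1\}$, so that $|\mathcal J^c|\le U(\mathbf h)$. Each $\tilde B_i$ is even, so zero means contribute nothing to the following sums. Lemma 3 gives
$$\sum_{i\in\mathcal J}\{\tilde B_i(Kx_i/2)-\tilde B_i(\theta_i-Kx_i/2)\}\ge N_{K^2\beta}(\boldsymbol\mu)-U(\mathbf h)-2\delta s,$$
$$\sum_{i\in\mathcal J}\{\tilde B_i(Kx_i/2)-\tilde B_i(\theta_i^*+Kx_i/2)\}\le N(\boldsymbol\mu^*).$$
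By (12), the two left sides differ by at most $8\delta s$. Hence $\mathrm{gap}\le U(\mathbf h)+10\delta s$.

The three bounds give $\mathrm{gap}\le(I_\tau+\varepsilon)s$. ∎

### A.5 Proof of the Lower Bound (Theorem 2)

Write $\Delta_z$ for the unit mass at $z$, $|\nu|$ for the total variation of a signed measure, and $\nu^\pm$ for its positive and negative parts. With $\phi$ now the standard normal density and $\nu$ compactly supported, put
$$\mathcal X(\nu)=\int\frac{(\nu*\phi)^2}{\phi}=\sum_{j\ge0}\frac1{j!}\Big(\int t^j\,d\nu\Big)^2 .$$

**Lemma 6** *Let $R\ge1$, $0<d\le R/2$, $|z|\le d$ and $\Gamma=e^{20Rd}$. There are signed measures $\nu_1,\nu_2$ on $\{d\le|t|\le R\}$, with total masses $0$ and $1$, such that*
$$|\nu_1|\le3\Gamma|z|/d,\qquad\mathcal X(\Delta_z-\Delta_0-\nu_1)\le32(\Gamma z/d)^2e^{-8R^2},$$
$$|\nu_2|\le\Gamma,\qquad\mathcal X(\Delta_0-\nu_2)\le2\Gamma^2e^{-8R^2}.$$

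*Proof.* Let $n=\lceil4R^2\rceil\le5R^2$. Let $H(t)=H_0(t^2)+tH_1(t^2)$ be a polynomial of degree at most $2n+1$ that is bounded by $1$ on $\{d\le|t|\le R\}$. Then $|H_0|\le1$ and $|H_1|\le1/d$ on $[d^2,R^2]$.

Map this interval onto $[-1,1]$ and apply (F3) with $c=16d^2/(3R^2)$. For complex $|\omega|\le d$, both $|H_0(\omega^2)|$ and $d|H_1(\omega^2)|$ are at most $e^{4nd/R}\le\Gamma$. So $|H(0)|\le\Gamma$, and the Schwarz lemma gives $|H(z)-H(0)|\le3\Gamma|z|/d$.

By the Hahn–Banach and Riesz theorems, these two functionals of $H$ are represented by measures $\nu_2$ and $\nu_1$ with the stated support, masses and norms. The moments of $\Delta_z-\Delta_0-\nu_1$ and of $\Delta_0-\nu_2$ vanish up to order $2n+1$. Their moments of any higher order $j$ are at most $4\Gamma|z|R^j/d$ and $\Gamma R^j$ in modulus. Finally,
$$\sum_{j\ge8R^2}R^{2j}/j!\le\sum_{j\ge8R^2}e^{-j}\le2e^{-8R^2}.\qquad∎$$

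**Lemma 7** *Suppose $\psi=\psi(x,y)\le15$ and $y\le r$. Let $a=0$, or let $a=q(r)$ with $|x|<r$. There are random variables $\theta,\theta^*$, independent of $\xi$ and with values in $\{0\}\cup\{|t|\ge y\}$, such that*
$$\Pr(\theta\ne0)\le a+\delta\psi,\qquad\Pr(|\theta|\ge r)\ge(1-\delta)a,\qquad\Pr(\theta^*\ne0)\le\delta(a+\psi),$$
$$\mathrm{KL}(\theta+K\xi\,\|\,\theta^*+x+K\xi)\le4\delta\tau(a+\psi).$$

*Proof.* Put $z=-x/K$. We first find $\nu_1$ of mass zero, supported at distance at least $y/K$ from both $0$ and $z$, with
$$|\nu_1|\le\delta\psi,\qquad\mathcal X(\Delta_z-\Delta_0-\nu_1)\le\delta\tau\psi.\tag{14}$$
If $\psi=x^2/\tau$, take $\nu_1=0$, since $e^{z^2}-1\le2\tau\psi/K^2$. Otherwise $y\le T=T(x)$ by (8). Apply Lemma 6 with $R=T$ and $d=\max\{2y/K,1/(2T)\}$. Then $|z|\le15/(KT)\le d/2$ and $\Gamma|z|/d\le C\psi/K$. Since $\psi\le x^2/\tau\le\tau e^{2T^2}$, (14) follows.

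When $a>0$, we also need $\nu_2$ of mass one on $\{|t|\ge2r/K\}$ with
$$|\nu_2|\le1+2\delta,\qquad\mathcal X(\Delta_0-\nu_2)\le\delta e^{r^2-r^{-2}}\le\delta\tau/a.\tag{15}$$
For $r$ below a small constant $r_0(\delta)$, apply Lemma 6 with $R=1/r$ and $d=2r/K$, so that $\Gamma=e^{40/K}$. For $r\ge r_0$, take $\nu_2=(\Delta_{2r/K}+\Delta_{-2r/K})/2$. Then $\mathcal X(\Delta_0-\nu_2)=\cosh(4r^2/K^2)-1\le4e^{r^2}/K^2$, which suffices for large $K$. When $a=0$, omit the terms involving $\nu_2$ below.

Put $a_1=(1-\delta)a$ and $c=(1-a_1|\nu_2^+|)/(1+|\nu_1^-|)\in[0,1]$. Then
$$\Pi=c\Delta_z+a_1\nu_2^++c\nu_1^-,\qquad\Pi^*=(c+a_1)\Delta_0+a_1\nu_2^-+c\nu_1^+$$
are probability measures. Let $(\theta-x)/K\sim\Pi$ and $\theta^*/K\sim\Pi^*$. The claims on values and probabilities follow from (14), (15) and the supports of $\nu_1$ and $\nu_2$.

Since $\Pi^*\{0\}\ge1-16\delta\ge1/2$, the chi-square divergence, and hence KL, is at most $2\mathcal X(\Pi-\Pi^*)$. Moreover,
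$$\Pi-\Pi^*=c(\Delta_z-\Delta_0-\nu_1)+a_1(\nu_2-\Delta_0).$$
So (14) and (15) give the last claim. ∎

We now prove the theorem. An estimator may add independent noise to the data, so $\mathcal R_{\boldsymbol\Sigma}$ is nondecreasing in $\boldsymbol\Sigma$. Also $\mathcal R_{\boldsymbol\Sigma}(\alpha/K,\beta/K)=\mathcal R_{K^2\boldsymbol\Sigma}(\alpha,\beta)$. We may therefore work at levels $(\alpha,\beta)$ with noise $K(\mathbf G\mathbf w+\mathbf D\boldsymbol\xi)$ and $\boldsymbol\Omega=\mathbf I$.

Let $I=I_\tau(\alpha,\beta)$ and $\delta=\varepsilon/1000$. We may assume $I>\varepsilon$. Choose $\mathbf h=\mathbf G\mathbf v$ with $\|\mathbf v\|^2\le L$ at which all three terms of (3) are at least $(I-\varepsilon/4)s$. In particular, $P_\beta\le(1-3\varepsilon/4)s$ and $P_\infty\le2s$.

**Rigid and flexible coordinates.** Call $i$ *rigid* if $\psi_i=\psi(x_i,y_i)>15$, and *flexible* otherwise. The flexible coordinates satisfy $\sum\psi_i\le15P_\infty\le30s$.

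A rigid coordinate has type 1 if $|h_i|\ge\beta$, type 2 if $\alpha\le|h_i|<\beta$, and type 3 if $|h_i|<\alpha$. Let $m_1,m_2,m_3$ be the numbers of each type, and let $m_+$ be their sum. Then
$$m_2+m_3\le P_\beta,\qquad m_1+m_2+2m_3\le P_\alpha+P_\infty .$$
If $|h_i|<\beta$ and $q_i\ge\sqrt\tau$, then $r_i^2\le2/\ln(1/\tau)$. This gives $r_iT(x_i)\le2$ and $\psi_i\le2e^2<15$, so $i$ is flexible. Give each flexible coordinate the weight $\max\{1_{\{|h_i|\ge\beta\}},q_i\}$, and let $U_1$ be their total weight. It follows that
$$U(\mathbf h)\le m_1+U_1+\sqrt\tau\,s.$$

**The priors.** Let $s_1=\lfloor(1-\varepsilon/8)s\rfloor\ge m_3$. We define random vectors $\boldsymbol\mu$ and $\boldsymbol\mu^*$ with independent coordinates.

1. On type 3, set $(\mu_i,\mu_i^*)=(2\beta+h_i,2\beta)$.
2. Go through type 1 and then type 2, setting $(\mu_i,\mu_i^*)=(h_i,0)$ as long as $\boldsymbol\mu$ has fewer than $s_1$ nonzero entries. On the remaining rigid coordinates set $(\mu_i,\mu_i^*)=(0,-h_i)$.
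3. If $m_+\le s_1$, select flexible coordinates whose total weight lies between $\min\{U_1,s_1-m_+\}-1$ and $s_1-m_+$. On selected coordinates with $|h_i|\ge\beta$, set $(\mu_i,\mu_i^*)=(h_i,0)$.
4. On every other flexible coordinate, set $(\mu_i,\mu_i^*)=\sigma_i(\theta,\theta^*)$ from Lemma 7. Use $a=q_i$ if the coordinate was selected, and $a=0$ otherwise.

Apart from the terms containing $\delta$ in Lemma 7, the difference $EN_\beta(\boldsymbol\mu)-EN(\boldsymbol\mu^*)$ is at least

- $\min\{m_1+U_1,\ s_1-m_2-m_3\}-1$, if $m_+\le s_1$;
- $s_1-m_2-m_3$, if $m_1+m_3\le s_1<m_+$;
- $2s_1-m_1-m_2-2m_3$, if $s_1<m_1+m_3$.

Including those terms, we obtain
$$EN(\boldsymbol\mu)\le s_1+30\delta s,\qquad EN_\beta(\boldsymbol\mu)-EN(\boldsymbol\mu^*)\ge(I-\varepsilon/2-32\delta-\sqrt\tau)s-3.$$

Put $A_1=EN_\beta(\boldsymbol\mu)-\delta s$ and $A_0=EN(\boldsymbol\mu^*)+\delta s$. Since $s\ge2/\tau_0$, we have $A_1-A_0>(I-\varepsilon)s$. The three counts are sums of independent indicators with means at most $s$. By Bernstein's inequality, each of
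$$N(\boldsymbol\mu)\le s,\qquad N_\beta(\boldsymbol\mu)\ge A_1,\qquad N(\boldsymbol\mu^*)\le A_0\le s$$
fails with probability at most $e^{-\delta^2s/3}\le e^{-L}/30$.

Suppose that some estimator satisfied (1) with $c=I-\varepsilon$. Then the test $1_{\{\hat N>A_0\}}$ between the two priors would have total error at most $2.1e^{-L}$.

**Indistinguishability.** The data under the two priors are the same function of
$$(\mathbf w,\ \boldsymbol\mu+K\mathbf D\boldsymbol\xi)\quad\text{and}\quad(\mathbf w-\mathbf v/K,\ \boldsymbol\mu^*+\mathbf h+K\mathbf D\boldsymbol\xi),$$
respectively. Coordinates fixed in steps 1–3 have $\mu_i=\mu_i^*+h_i$. By data processing and Lemma 7,
$$\mathrm{KL}\le\frac L{2K^2}+4\delta\tau\cdot31s\le\frac L4 .$$
By (F4), every test has total error at least $\frac12e^{-L/4}$, which exceeds $2.1e^{-L}$ for $L\ge2$. This contradiction proves the theorem. ∎

### A.6 Proof of the Risk Formula (Theorem 3)

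Let $\boldsymbol\Sigma_0=\mathbf G\mathbf G'+\mathbf D^2$. Since $\boldsymbol\Sigma\succeq\boldsymbol\Sigma_0/\kappa$, the right inequality follows from Theorem 2 by scaling. In case 1 we also have $\boldsymbol\Sigma\preceq\kappa\boldsymbol\Sigma_0$, and the left inequality follows from Theorem 1 applied to $\boldsymbol\Sigma_0$.

In case 2, put $\rho=s/m$, $\tau=L/s=\rho/\zeta$, $\tau_1=\rho\zeta^{-\gamma}$ and $K_1^2=1+2/\gamma$. Theorem 1 applies with $\tau_1$. We claim that, for $y\le\kappa$ and large $\zeta$,
$$p_\tau(x,y)\le p_{\tau_1}(K_1x,K_1y)+\varepsilon\rho,\qquad q_{\tau_1}(K_1r)\le q_\tau(r)+\varepsilon\rho,\tag{16}$$
where the subscripts show the parameter used.

Let $T$ and $T_1$ be the values of $T(x)$ under $\tau$ and $\tau_1$. If $|x|\le\rho\zeta^{-\gamma/2}$, then $T^2\le\ln(e+\zeta)$, so $|x|Te^{\kappa T}\le\varepsilon\rho$. Otherwise $T_1^2\ge(\gamma/2)\ln\zeta$, and $T^2\le T_1^2+\ln\zeta\le K_1^2T_1^2$. Hence
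$$|x|Te^{yT}\le K_1|x|T_1e^{K_1yT_1}\le|x|e^{T_1^2}/2\le x^2/\tau_1 .$$
This proves the first part of (16).

If $q_{\tau_1}(K_1r)>\varepsilon\rho$, then $(K_1r)^{-2}\ge(\gamma/2)\ln\zeta$. So $r^{-2}-(K_1r)^{-2}\ge\ln\zeta\ge\ln(\tau_1/\tau)$, which proves the second part.

Comparing (3) at $\mathbf v$ and at $\mathbf v/K_1$, we deduce from (16) that
$$I_{\tau_1}(K_1\alpha,K_1\beta)\le I_\tau(\alpha,\beta)+2\varepsilon.$$
Theorem 1 now gives the left inequality, after $\varepsilon$ is replaced by $\varepsilon/3$. ∎

### A.7 Proofs of the Corollaries

All conditions on $(\alpha_m,\beta_m)$ are preserved under multiplication by a constant. By Theorem 3, it therefore suffices to prove the assertions for $I=I_{L/s}(\alpha_m,\beta_m)$. In both corollaries, $\sum_iq_i=o(m)$ whenever $\beta_m\sqrt{\ln m}\to\infty$.

*Corollary 1.* Case 2 of Theorem 3 applies with $\gamma/2$ in place of $\gamma$. Almost surely, the empirical law of the loadings converges to $Q$ uniformly over half-spaces.

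For the lower bound, fix $\mathbf v$ and $M>0$. Let $a=a(\mathbf v)$ and $a_M=Q\{|\mathbf g'\mathbf v|\ge1/M\}$. Evaluating (3) at $M\beta_m\mathbf v$ gives
$$\liminf\rho I\ge\min\{a_M,\ \rho-(a-a_M),\ 2\rho-a-(a-a_M)\}.$$
The right side tends to $\min\{a,2\rho-a\}$ as $M\to\infty$.

For the upper bound, take nearly optimal vectors $\mathbf v_m$ along a subsequence that realizes $\limsup I$. Pass to a further subsequence for which the subspace $\mathcal E=\{\mathbf g:\mathbf g'\mathbf v_m/\beta_m\to0\}$ has maximal dimension. Then $\liminf|\mathbf g'\mathbf v_m|/\beta_m>0$ for every $\mathbf g\notin\mathcal E$.

For large $m$ we have $p_i=1$ whenever $|h_i|\ge2/\sqrt{\ln m}$, and this level is $o(\beta_m)$. Dominated convergence therefore gives
$$\limsup U/m\le Q(\mathcal E^c)\le\liminf P_\infty/m .$$
By Fubini's theorem, $Q(\mathcal E^c)=a(\mathbf v)$ for almost every $\mathbf v\in\mathcal E^\perp$. For such a $\mathbf v$, $\limsup\rho I\le\min\{a(\mathbf v),2\rho-a(\mathbf v)\}$. ∎

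*Corollary 2.* For the lower bounds, take $v=\sqrt2\beta_m$. Then $h_i=\beta_m$ for $i\le m/8$. On the other coordinates $p_i\le2\beta_me^{2\alpha_m\sqrt{\ln m}}$, which tends to zero in both situations. So the three terms of (3) are at least $s/2$, $s-o(s)$ and $3s/2-o(s)$.

For the upper bounds, note that $U=o(m)$ if $|v|<\sqrt2\beta_m$. When $\beta_m\to\infty$, this eventually covers every admissible $v$. Now let $\alpha_m=\beta_m$, $\beta_m/\beta_m^*\to\infty$ and $|v|\ge\sqrt2\beta_m$. For large $m$, each $i>m/8$ has $|x_i|\ge1/\ln m$ and $y_i\ge\beta_m$, so $p_i=1$. Hence $P_\infty\ge7m/8>2s$, and the third term of (3) is negative. ∎

## References

Bai, J. and X. J. Jeng (2025). Enhancing signal proportion estimation through leveraging arbitrary covariance structures. arXiv:2507.11922.

Carpentier, A. and N. Verzelen (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist. 47*(1), 93–126.

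Chen, X. (2014). Consistent FDR estimation for adaptive multiple testing Normal means under principal correlation structure. arXiv:1410.4275.

Chen, X. and R. W. Doerge (2012). Estimating the proportion of nonzero normal means under certain strong covariance dependence. Technical Report 12-03, Department of Statistics, Purdue University.

Chhor, J., R. Mukherjee, and S. Sen (2022). Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. arXiv:2211.08580.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist. 16*(4), 1390–1420.

Fan, J., X. Han, and W. Gu (2012). Estimating false discovery proportion under arbitrary covariance dependence. *J. Amer. Statist. Assoc. 107*(499), 1019–1035.

Han, Q. and C.-H. Zhang (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

Jeng, X. J. (2023). Estimating the proportion of signal variables under arbitrary covariance dependence. *Electron. J. Statist. 17*. arXiv:2102.09053.

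Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Statist. Soc. B 70*(3), 461–493.

Kotekal, S. and C. Gao (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

Kotekal, S. and C. Gao (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields 113*, 221–253.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pp. 167–241. Springer.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
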